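\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fmax}{f_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cL}{\mathcal L}

\title{Recovering the maximum of a polynomial over a polytope from polynomially many integrals: Hodge norms and differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integrals $\int_P f(x)^k\dd x$ are known to give convergent bounds on the maximum of a polynomial $f$ over a polytope $P$. We show that a number of them that is polynomial in fixed dimension, and independent of the accuracy and of the coefficients, determines the maximum exactly. The recovery is H\"older stable and can be carried out in polynomial time from the integrals alone. We also prove lower bounds on the number of integrals that match up to the exponent.
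\end{abstract}

\section{Introduction}

Let $P\subset\R^d$ be a full-dimensional convex polytope and let $f\in\R[x_1,\dots,x_d]$. We ask what can be learned about
\[
\fmax:=\max_{x\in P}f(x)
\]
from the first few \emph{moments}
\[
m_k=m_k(f,P):=\frac1{\vol(P)}\int_P f(x)^k\dd x=\int_\R t^k\dd\nu(t).
\]
Here $\nu$ is the distribution of $f$ at a uniformly random point of $P$.

De Loera, Dutra and K\"oppe \cite[Theorem 1]{DDK} treat nonnegative $f$. They enclose $\fmax$ between $L_k=m_k^{1/k}$ and a number $U_k$ built from $m_k$, a Lipschitz constant of $f$ and the width of $P$. For relative error $\epsilon$ they use an exponent $k$ that grows slightly faster than $1/\epsilon$ and also depends on these constants. Lasserre \cite{Las} later combined $m_1,\dots,m_k$ in an eigenvalue problem, and Slot and Laurent \cite{SL} proved that the resulting lower bound has error $O(\log^2k/k^2)$. For the multivariate version of that bound, the rate $O(1/k^2)$ on convex bodies appears in \cite[Theorem 18.6]{Zhao}. These hierarchies cannot converge faster in general: their error is of order $1/k^2$ already for $f(x)=x$ on an interval \cite{dKL}. In all of these methods the number of integrals grows like a power of $1/\epsilon$.

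There are reasons to expect more. For linear $f$ the measure $\nu$ is a spline, and its knots can be found from finitely many moments by Prony's method \cite{GLPR,Shapiro}. For $d=1$, Batenkov and Binyamini \cite{BB} bounded the index of the first nonzero integral $\int_a^b f^kq\dd x$ by $2+\deg q+3(\deg f-1)^2$. In a polynomially parametrized family of distributions, Hilbert's basis theorem shows that some finite number of moments identifies a member \cite{BS}, but it does not bound that number. We know of no earlier polynomial bound for nonlinear $f$ in dimension $d\ge2$.

Our first main theorem gives such a bound. For integers $d,s\ge1$ and $D\ge2$, let $\mathcal I(d,D,s)$ be the set of pairs $(f,P)$ such that $\deg f\le D$ and $P$ has a triangulation with at most $s$ simplices. Put
\[
\mu:=sD^d .
\]
Throughout, $C$ denotes an absolute constant, which may change from one occurrence to the next.

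\begin{theorem}\label{thm:main}
Let $(f,P)$ and $(g,Q)$ belong to $\mathcal I(d,D,s)$, and let $g_{\max}=\max_Qg$.
\begin{enumerate}
\item If $m_k(f,P)=m_k(g,Q)$ for all $k\le C\mu^4$, then $f$ and $g$ have the same distribution. In particular, $\fmax=g_{\max}$.
\item Suppose $|f|\le1$ on $P$ and $|g|\le1$ on $Q$. If $|m_k(f,P)-m_k(g,Q)|\le\delta\le1$ for all $k\le C\mu^5$, then
\[
|\fmax-g_{\max}|\le C\mu\,\delta^{1/(C\mu^5)}.
\]
\item Suppose $f$ and $P$ are rational. Algorithm \ref{alg} receives only $d,D,s$, a rational $\epsilon\in(0,1)$ and the moments $m_k$ with $k\le C\mu^7$. It returns rational numbers with
\[
L\le\fmax\le U,\qquad U-L\le\epsilon,
\]
in time polynomial in the binary size of this input. From the same moments one can compute $\fmax$ exactly in polynomial time, as a root of an integer polynomial with an isolating interval.
\end{enumerate}
\end{theorem}

No sign condition, Lipschitz constant or genericity assumption is needed. If $P$ has $n$ facets, its barycentric subdivision gives $s\le n^d$. For fixed $d$, the required moments can therefore be computed in time polynomial in $D$ and the binary size of $f$ and $P$, by \cite{BBDKV}. In the setting of \cite{DDK}, the number of integrals thus becomes independent of $\epsilon$, and the running time becomes polynomial in $\log(1/\epsilon)$ rather than in $1/\epsilon$. When $f$ and $P$ themselves are given, quantifier elimination already finds $\fmax$ in polynomial time for fixed $d$ \cite{Ren}. What is new here is that a short list of moments suffices.

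Our second main theorem shows that both factors of $\mu$ are needed.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For all $d,k\ge2$ there are a polytope $P\subset\R^d$ with a triangulation into $k-1$ simplices and two linear functions, bounded by $1$ in absolute value on $P$, whose moments agree up to order $k$ and whose maxima differ by $1-\cos\frac{\pi}{k+1}$.
\item Let $D\ge2$ and $k<\binom{D+d-2}{d}$. On every full-dimensional polytope in $\R^d$ there are two real polynomials of degree at most $D$ whose moments agree up to order $k$ and whose maxima differ.
\end{enumerate}
\end{theorem}

For $d\ge2$, the least $k$ such that $m_1,\dots,m_k$ determine $\fmax$ on $\mathcal I(d,D,s)$ hence lies between $c_d\mu^{1/2}$ and $C\mu^4$, for some $c_d>0$. Without a bound on $s$, no method that sees only $k$ moments has worst-case error $o(1/k^2)$.

As in \cite{BB}, we study the generating function $\sum m_kz^{-k-1}$. The main step bounds the growth of all its analytic continuations between concentric discs, that is, their Bernstein index \cite{IY}, uniformly in $f$ and $P$. For this we compare Hodge norms with the hyperbolic metric. The comparison goes back to Griffiths and Schmid, and we use Simpson's form of it \cite{Sim,SS}. Deligne used it to bound monodromy \cite{Del87}, and it was recently applied to the zeros of Abelian integrals over plane curves \cite{Abel}. Recovering a differential equation from moments appears in \cite{Bat}, and numerical continuation along a differential equation is used in \cite{vdH,LMS}.

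Section \ref{sec:determine} states the growth bound and deduces parts 1 and 2 of Theorem \ref{thm:main}. Sections \ref{sec:periods} and \ref{sec:doubling} prove the bound. Section \ref{sec:algorithm} contains the algorithm and an example, and Section \ref{sec:lower} proves Theorem \ref{thm:lower}.

\section{Using a doubling inequality to determine the maximum}\label{sec:determine}

Write $B(a,\rho)$ for a closed disc in $\C$ and $\|y\|_{a,\rho}$ for the maximum of $|y|$ on it. Let $\Sigma\subset\C$ be finite and nonempty. A \emph{system} $V$ on $\C\setminus\Sigma$ is a locally constant sheaf of finite-dimensional complex vector spaces of holomorphic functions. Equivalently, it is a finite-dimensional space of germs that continue along every path in $\C\setminus\Sigma$, the space being invariant under continuation along loops. For $N\ge1$, we call $V$ \emph{$N$-doubling} if
\[
\|y\|_{a,2\rho}\le e^N\|y\|_{a,\rho}
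\]
whenever $\dist(a,\Sigma)>16\rho$ and $y$ is a section of $V$ near $B(a,2\rho)$. Subsystems inherit this property. Let $\Delta$ be the simplex with vertices $0,e_1,\dots,e_d$.

\begin{proposition}\label{prop:key}
Let $w_1,\dots,w_s\in\R$, let $f_1,\dots,f_s$ be real polynomials of degree at most $D$, and let $I$ be a compact interval containing every $f_j(\Delta)$. There are a set $\Sigma$ with $|\Sigma|\le C\mu$ and an $N$-doubling system $V$ on $\C\setminus\Sigma$, of rank at most $C\mu$ and with $N\le C\mu^4$, such that
\begin{equation}\label{eq:G}
G(z)=\sum_{j=1}^s w_j\int_\Delta\frac{\dd x}{z-f_j(x)}
\end{equation}
is a section of $V$ over $\C\setminus(I\cup\Sigma)$.
\end{proposition}

After triangulating $P$, the function $\int(z-t)^{-1}\dd\nu(t)=\sum_{k\ge0}m_kz^{-k-1}$ takes the form \eqref{eq:G}. So does the difference of two such functions,
\[
R(z)=\sum_{k\ge1}a_kz^{-k-1},\qquad a_k:=m_k(f,P)-m_k(g,Q),
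\]
with $2s$ in place of $s$.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Suppose $R\ne0$, and let $a_k$ be its first nonzero coefficient. Apply the doubling inequality with $a=\ii t$ and $\rho=t/20$, and let $t\to\infty$. This gives $(19/18)^{k+1}\le e^N$, so $k\le C\mu^4$. Under the hypothesis, then, $R=0$ and all moments agree. A compactly supported measure is determined by its moments, and $\fmax$ is the right endpoint of the support of $\nu$.
\end{proof}

We will often need curves that stay away from a finite set. Let $T\ge1$, let $Z$ be a multiset of at most $CT$ points, and put
\begin{equation}\label{eq:Psi}
\Psi(z)=T+\sum_{\zeta\in Z}|z-\zeta|^{-1}.
\end{equation}
The area integral of $\Psi$ over $B(0,10)$ is at most $CT$. Fix absolute constants $0<t_1<t_2\le10$. By Fubini's theorem, the annulus $t_1\le|z|\le t_2$ contains a circle centered at $0$, and a radial segment joining its two boundary circles, along each of which $\int\Psi\,|\mathrm dz|\le CT$. We call such curves \emph{good}. They avoid $Z$.

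\begin{lemma}\label{lem:chain}
Let $V$ be $N$-doubling.
\begin{enumerate}
\item Let $0<\rho_0\le\infty$ and $\rho(z)=\min\{\rho_0,\dist(z,\Sigma)/20\}$. If a section $y$ is continued from $a$ to $b$ along a rectifiable path $\gamma$ avoiding $\Sigma$, then
\[
|y(b)|\le\exp\Big(N+3N\int_\gamma\frac{|\mathrm dz|}{\rho(z)}\Big)\|y\|_{a,\rho(a)}.
\]
\item Sections are $O(|z-c|^{-CN})$ in sectors at $c\in\Sigma$, and $O(|z|^{CN})$ in sectors at infinity.
\item If $y$ is holomorphic near $B(a,4t)$ and is a section of $V$ off $\Sigma$, then $\|y\|_{a,2t}\le e^{C|\Sigma|N}\|y\|_{a,t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting from $z_0=a$, let $z_{j+1}$ lie at arclength $\rho(z_j)/2$ after $z_j$, shortening the last step. Since $\rho$ is $\frac1{20}$-Lipschitz, each full step contributes at least $1/3$ to the integral, and $B(z_{j+1},\rho(z_{j+1}))\subset B(z_j,2\rho(z_j))$. This proves part 1. For part 2, take $\rho_0=\infty$ and follow an arc and then a ray.

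For part 3, normalize $a=0$ and $t=1$, and take $\rho_0=1/2$, $Z=\Sigma$ and $T=|\Sigma|$. Then $1/\rho\le20\Psi$. Follow a good segment from $|z|=1/2$ to a good circle of radius in $[2,3]$, go around the circle, and apply the maximum principle.
\end{proof}

The next lemma reads off the position of $\fmax$ from the primitive $F(z)=\int\log(z-t)\dd\nu(t)$ of the generating function, where $\operatorname{Im}z>0$ and the logarithm is principal. Shrinking $P$ toward a maximizer is the device used in \cite{DDK}.

\begin{lemma}\label{lem:test}
We have $\max_P|f|\le2(2D)^d\sqrt{m_2}$. Suppose now that $|f|\le1$ on $P$ and $0<\epsilon\le1$. Put $\kappa=(\epsilon/(2D^2))^d$ and $\eta=\kappa\epsilon/2$. Then
\[
\operatorname{Im}F(a+\ii\eta)\le\tfrac12\kappa\ \text{ if }a\ge\fmax+\epsilon,\qquad
\operatorname{Im}F(a+\ii\eta)\ge\tfrac32\kappa\ \text{ if }a\le\fmax-\epsilon .
\]
\end{lemma}

\begin{proof}
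Let $x^*\in P$ and $0<t\le1$. Markov's inequality on segments gives $|f-f(x^*)|\le2D^2t\max_P|f|$ on the set $x^*+t(P-x^*)$, which has volume $t^d\vol(P)$. Taking a maximizer of $|f|$ and $t=1/(4D^2)$ gives the first claim. Taking a maximizer of $f$ and $t=\epsilon/(2D^2)$ gives $\nu([\fmax-\epsilon,\fmax])\ge\kappa$. Finally, $\arg(a-t+\ii\eta)$ is always positive, is at most $\eta/\epsilon$ if $a-t\ge\epsilon$, and is at least $\pi/2$ if $a-t\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
The function $R$ is holomorphic off $[-1,1]$. Let $S(t)=\max_{|z|\ge t}|R(z)|$. Apply Lemma \ref{lem:chain} with $\rho_0=1/4$ along a good segment from $|z|=9$ to a good circle of radius in $[3/2,2]$, and then around that circle. We obtain $S(2)\le e^{C\mu^5}S(8)$.

Cauchy's estimate gives $|a_k|\le2^{k+1}S(2)$. If $|a_k|\le\delta$ for $k\le K$, it follows that $S(8)\le\delta+4^{-K}S(2)$. For a suitable $K\le C\mu^5$ we conclude that $S(8)\le2\delta$.

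By symmetry, suppose $\fmax-g_{\max}=3\epsilon>0$. Choose $a\in[g_{\max}+\epsilon,\fmax-\epsilon]$ at distance at least $\epsilon/(C\mu)$ from the real part of each point of $\Sigma$. The integral of $1/\rho$ from $a+9\ii$ to $a+\ii\eta$ is at most $C\mu\log(C\mu/\epsilon)$. Hence $|R|\le2\delta(C\mu/\epsilon)^{C\mu^5}$ on this segment. Above it, $|R(z)|\le2\delta(8/|z|)^2$ by the Schwarz lemma at infinity.

The difference of the two primitives $F$ has derivative $R$ and vanishes at infinity. Lemma \ref{lem:test} therefore gives
\[
\kappa\le\int_\eta^\infty|R(a+\ii t)|\dd t\le\delta\,(C\mu/\epsilon)^{C\mu^5}.
\]
Since $\kappa\ge(\epsilon/\mu)^{3\mu}$, solving for $\epsilon$ proves the claim.
\end{proof}

\section{Continuing the generating function using periods}\label{sec:periods}

We prove Proposition \ref{prop:key} first for a dense set of polynomials. A \emph{flat} is the complex affine hull of a nonempty face of $\Delta$, including $\Delta$ itself. Call $f$ \emph{regular} if, for each flat of positive dimension, the degree-$D$ part of $f$ restricted to the direction space of the flat has no nonzero critical point. This excludes the zeros of finitely many nonzero discriminants. Regular polynomials are therefore dense among real polynomials of degree at most $D$.

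Let $f$ be regular, and let $\Sigma_f$ consist of the critical values of its restrictions to all flats, including its values at the vertices. B\'ezout's theorem gives
\begin{equation}\label{eq:count}
|\Sigma_f|\le\sum_{\text{flats }A}(D-1)^{\dim A}=1+D+\dots+D^d\le2D^d .
\end{equation}
Let $H$ be the union of the $d+1$ complex facet hyperplanes, and put
\[
Z_z=\{x\in\C^d:f(x)=z\},\qquad \mathbb V_{f,z}=H_d(\C^d\setminus Z_z,\,H\setminus Z_z;\C).
\]
The holomorphic $d$-form $\mathrm dx/(z-f)$ is closed and restricts to zero on each facet hyperplane. Its integral over a class in $\mathbb V_{f,z}$ is thus well defined, and is called a \emph{period}.

\begin{lemma}\label{lem:periods}
Let $f$ be regular.
\begin{enumerate}
\item The spaces $\mathbb V_{f,z}$ form a local system $\mathbb V_f$ on $\C\setminus\Sigma_f$ of rank at most $6D^d$.
\item The dual $\mathbb V_f^*$ has a filtration by local subsystems whose graded pieces underlie polarized variations of Hodge structure, with Hodge types $(p,q)$ satisfying $0\le p\le d$.
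\item The period over a locally constant class is holomorphic in $z$. It is $O(|z-c|^{-1})$ in sectors at $c\in\Sigma_f$, and $O(|z|^d)$ in sectors at infinity.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} For $z\notin\Sigma_f$, the closure of $Z_z$, the facet hyperplanes and the hyperplane at infinity form a simple normal crossing divisor in $\mathbb P^d$. By Ehresmann's theorem this family of divisors is locally trivial, so $\mathbb V_f$ is a local system.

Let $A$ be a flat of dimension $m\ge1$. Then $A\cap Z_z$ is a smooth hypersurface of degree $D$ transversal to infinity, so it has the homotopy type of a wedge of $(D-1)^m$ spheres \cite{Dimca}. By the Gysin sequence, the total Betti number of $A\setminus Z_z$ is at most $2+(D-1)^m\le3(D-1)^m$. This bound also holds for $m=0$. The Mayer--Vietoris spectral sequence bounds the rank by the sum of these numbers over all flats, and \eqref{eq:count} applies.

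\emph{Part 2.} Take Deligne's weight filtration on relative cohomology \cite{Del,PS}. For a family of normal crossing divisors as above it is locally constant. Its graded pieces are subquotients, as variations of Hodge structure, of sums of Tate twists $H^*(Y)(-j)$. Here $Y$ is $\mathbb P^d$ or an intersection of components of the divisor, and $0\le j\le\operatorname{codim}Y$. These variations are polarizable and have $0\le p\le d$.

\emph{Part 3.} A fixed compact relative cycle represents a locally constant class for all nearby $z$, which gives holomorphy. In the rest of the proof, constants may depend on $f$ and on the class. Put $\tau(z)=\frac12\min\{1,\dist(z,\Sigma_f)\}$. We claim that, for a suitable $c_f$, every class has a representative in
\[
K_z=\{x\in\C^d:\ |x|\le 2c_f(1+|z|),\ \ |f(x)-z|\ge\tau(z)\}.
\]
By the local triviality above, $f$ is a trivial fibration of the pair $(\C^d,H)$ over $B(z,\tau(z))$. Pushing radially in the punctured disc moves a cycle into $\{|f-z|\ge\tau(z)\}$.

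Next let $|x|$ be large and let $A$ be the smallest flat through $x$. Let $u$ be the orthogonal projection of $x$ to the direction space of $A$, and let $\nabla f$ be the vector of partial derivatives in unitary coordinates on that space. Regularity bounds $|\nabla f|$ below by a positive multiple of $|x|^{D-1}$. Euler's identity gives $u\cdot\nabla f=Df(x)+O(|x|^{D-1})$. Consider, near $x$, the vector field
\[
-u+\frac{u\cdot\nabla f}{|\nabla f|^2}\,\overline{\nabla f}.
\]
It preserves $f$ and is tangent to all facet hyperplanes through $x$. If $|f(x)|\le|z|+2$, its second term is $O(1+|z|)$. It then strictly decreases $|x|$ once $|x|\ge c_f(1+|z|)$. Where $|f|>|z|+1$ we may use $-u$ instead. Glue these local fields by a partition of unity, and cut off between the radii $c_f(1+|z|)$ and $2c_f(1+|z|)$. The resulting flow preserves $H$, and preserves $f$ where $|f|\le|z|+1$. It moves our compact cycle into $K_z$ in finite time, proving the claim.

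Now fix a sector. Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR} partitions it into finitely many connected semialgebraic sets, over each of which the family $(\C^d\setminus Z_z,H\setminus Z_z,K_z)$ is semialgebraically a product. On one such set, represent the class by a semialgebraic simplicial cycle in one $K_z$ and transport this cycle by the trivialization.

The $d$-simplices then move in finitely many semialgebraic families. By the Cauchy--Crofton formula, a $d$-dimensional member of a fixed semialgebraic family has $d$-volume $O(t^d)$ inside a ball of radius $t$ \cite[Chapter 5]{YC}. Periods may be computed on semialgebraic chains \cite{HM}, so our period is $O((1+|z|)^d/\tau(z))$.
\end{proof}

Only the exponents in part 3 will be used. The implied constants need not be uniform in $f$.

\section{A doubling inequality for periods}\label{sec:doubling}

Let $\Sigma$ be a finite set of at least two points and let $\Omega=\C\setminus\Sigma$. Let $\lambda|\mathrm dz|$ be the hyperbolic metric of $\Omega$, normalized by $4\partial\bar\partial\log\lambda=\lambda^2$, where $\partial=\partial/\partial z$. We have
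\begin{equation}\label{eq:lambda}
\lambda(z)\le\frac2{\dist(z,\Sigma)},\qquad|\nabla\log\lambda(z)|\le\frac4{\dist(z,\Sigma)}.
\end{equation}
Indeed, on the open disc of radius $\dist(z,\Sigma)$ about $z$, the covering of $\Omega$ by the unit disc has a univalent inverse branch $\varphi$, which we normalize by $\varphi(z)=0$. Then $\lambda=2|\varphi'|/(1-|\varphi|^2)$, and \eqref{eq:lambda} follows from the inequalities of Schwarz and Bieberbach.

\begin{lemma}\label{lem:hodge}
Let $\mathbb H$ be an orthogonal sum of polarized variations of Hodge structure on $\Omega$, of total rank $n$ and with $0\le p\le d$. Give $\bigwedge^i\mathbb H$ the Hodge metric. Then nonzero local flat sections $e$ and holomorphic sections $\sigma$ of $\bigwedge^i\mathbb H$ satisfy
\[
\big|\nabla\log\|e\|\big|\le Cnd\,\lambda,\qquad\partial\bar\partial\log\|\sigma\|\ge-Cnd^2\lambda^2 .
\]
\end{lemma}

\begin{proof}
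Write the Higgs field of $\mathbb H$ as $\theta\,\mathrm dz$, and let $|\cdot|$ be the Hilbert--Schmidt norm. We use three standard facts \cite[\S2]{Sim}, \cite{SS}.
\begin{itemize}
\item The flat connection is the sum of a metric connection and $\theta\,\mathrm dz+\theta^*\mathrm d\bar z$.
\item For the holomorphic structure given by the flat connection, the Hodge metric has curvature $-2[\theta,\theta^*]\,\mathrm dz\wedge\mathrm d\bar z$.
\item Where $\theta\ne0$, we have $\partial\bar\partial\log|\theta|^2\ge|[\theta,\theta^*]|^2/|\theta|^2$.
\end{itemize}
Let $J$ act as multiplication by $p$ on the component of type $(p,q)$. Since $[J,\theta]=-\theta$,
\[
|\theta|^2=\big|\operatorname{tr}(J[\theta,\theta^*])\big|\le d\sqrt n\,|[\theta,\theta^*]| .
\]
Thus $\partial\bar\partial\log|\theta|^2\ge|\theta|^2/(nd^2)$, and Ahlfors' lemma gives $|\theta|^2\le nd^2\lambda^2/2$.

The trace norms of $\theta$ and $[\theta,\theta^*]$ are therefore at most $nd\lambda$ and $nd^2\lambda^2$. An endomorphism acting as a derivation on an exterior power has operator norm at most its trace norm. The first fact now gives the first inequality. The second fact gives the second, because $\partial\bar\partial\log\|\sigma\|^2$ is at least minus the operator norm of the curvature.
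\end{proof}

Hodge norms will control Wronskians. The following lemma transfers that control to individual functions.

\begin{lemma}\label{lem:wronskian}
Let $y_1,\dots,y_r$ be holomorphic near $B(0,4)$, and let $W_i$ be the Wronskian of $y_1,\dots,y_i$. Suppose $|z_1|=1/2$ and $W_i(z_1)\ne0$ for all $i$. Put
\[
T=\sum_{i=1}^r\Big(1+\log\frac{\|W_i\|_{0,4}}{|W_i(z_1)|}\Big).
\]
Then every $y$ in the span of the $y_i$ satisfies $\|y\|_{0,2}\le e^{C(T+r\log T)}\|y\|_{0,1}$.
\end{lemma}

\begin{proof}
Let $T_i$ be the $i$-th summand of $T$. By Jensen's formula, $W_i$ has at most $CT_i$ zeros $\zeta$ in $B(0,7/2)$. Dividing them out and applying the Borel--Carath\'eodory inequality gives Landau's estimate
\[
\Big|\frac{W_i'}{W_i}-\sum_\zeta\frac1{z-\zeta}\Big|\le CT_i\quad\text{on }B(0,3).
\]
Form $\Psi$ as in \eqref{eq:Psi} from these zeros for all $i$. Put $W_0=1$ and $\phi_i=W_i'/W_i-W_{i-1}'/W_{i-1}$. Then $|\phi_i|\le C\Psi$ on $B(0,3)$.

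Define $h_0=y$ and $h_i=h_{i-1}'-\phi_ih_{i-1}$. The Frobenius factorization states that $h_i=W(y_1,\dots,y_i,y)/W_i$, so $h_r=0$.

Take a good segment from $|z|=1/4$ to $|z|=3$. It contains a point $z_2$ with $|z_2|\le1/2$ and $\Psi(z_2)\le CT$. The disc of radius $1/(2\Psi(z_2))$ about $z_2$ lies in $B(0,1)$, and $\Psi\le CT$ on it. Cauchy's estimates on $r$ nested discs give $|h_i(z_2)|\le(CrT)^r\|y\|_{0,1}$ for all $i$.

The vector $(h_0,\dots,h_{r-1})$ solves the linear system $h_{i-1}'=\phi_ih_{i-1}+h_i$, whose matrix has $\ell^\infty$ operator norm at most $C\Psi$. Follow the segment from $z_2$ to a good circle of radius in $[2,3]$, and go around that circle. By Gronwall's inequality the vector grows by a factor of at most $e^{CT}$. The maximum principle and $r\le T$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, regular case]
Assume that all $f_j$ are regular. Put $\Sigma=\{0,1\}\cup\bigcup_j\Sigma_{f_j}$ and $\mathbb V=\bigoplus_j\mathbb V_{f_j}$. Taking periods and adding them maps $\mathbb V$ onto a system $V$ on $\Omega$. By \eqref{eq:count} and Lemma \ref{lem:periods}, $|\Sigma|$ and the ranks of $\mathbb V$ and $V$ are at most $C\mu$. Let $r$ be the rank of $V$. The function $G$ is the image of $(w_j[\Delta])_j$. It remains to prove that $V$ is $C\mu^4$-doubling.

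\emph{Step 1: Wronskians as sections.} Intersect the filtration of Lemma \ref{lem:periods} with $V^*\subset\mathbb V^*$ and take annihilators. We obtain subsystems $0=V_0\subset\dots\subset V_m=V$, of ranks $n_j$, with the following property. The dual of each $\Gamma_j=V_j/V_{j-1}$ embeds as a local system in its own graded piece $\mathbb H_j$ of $\mathbb V^*$. Give $\Gamma_j^*$ the restricted Hodge metric and $\Gamma_j$ the dual metric. Put $\mathbb H=\bigoplus\mathbb H_j$. Since $d^2\le2\mu$, both constants in Lemma \ref{lem:hodge} are at most $C\mu^2$.

For $n_{j-1}<i\le n_j$, let
\[
\mathbb E_i=\det\Gamma_1\otimes\dots\otimes\det\Gamma_{j-1}\otimes{\textstyle\bigwedge^{i-n_{j-1}}}\Gamma_j .
\]
Take a local basis of $V_{j-1}$ followed by $i-n_{j-1}$ sections of $V_j$. Their Wronskian depends only on the element of $\mathbb E_i$ they define, and it is multilinear and alternating. It therefore gives a global holomorphic section $\sigma_i\not\equiv0$ of $\mathbb E_i^*\subset\bigwedge^i\mathbb H$. In particular, $u_i=\log\|\sigma_i\|$ is single-valued on $\Omega$.

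\emph{Step 2: a global growth bound.} In a sector, the coordinates of $\sigma_i$ in a flat frame are Wronskians of sections of $V$. By Lemma \ref{lem:periods} and Cauchy's estimates, they are $O(|z-c|^{-r^2})$ at $c\in\Sigma$ and $O(|z|^{rd})$ at infinity. By Lemma \ref{lem:hodge} and \eqref{eq:lambda}, the frame vectors have norms $O(|z-c|^{-C\mu^2})$ and $O(|z|^{C\mu^2})$, respectively. Hence
\[
u_i\le C\mu^2\log\frac1{|z-c|}+O(1)\ \text{ near }c,\qquad u_i\le C\mu^2\log|z|+O(1)\ \text{ near }\infty .
\]
Choose positive numbers $M_1$ and then $M_2$, both at most $C\mu^2$, so that
\[
v_i=u_i+M_1\log\lambda+M_2\sum_{c\in\Sigma}\log|z-c|
\]
is subharmonic on $\Omega$ and bounded above near $\Sigma$. This is possible by Lemma \ref{lem:hodge} and \eqref{eq:lambda}. Then $v_i$ extends to a subharmonic function on $\C$, and $v_i\le C\mu^3\log|z|+O(1)$ at infinity.

\emph{Step 3: a local bound.} Let $\dist(a,\Sigma)>16\rho$. An affine change of coordinate multiplies each $\sigma_i$ by a constant, so we may take $a=0$ and $\rho=1$. The function $S_i(t)=\sup_{B(0,t)}v_i$ is convex in $\log t$, and by Step 2 its slopes are at most $C\mu^3$. Thus $S_i(4)-S_i(1/4)\le C\mu^3$. The $O(1)$ terms have disappeared from this estimate.

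The function $S_i(4)-v_i$ is nonnegative and superharmonic in $B(0,4)$. By the Poisson inequality, its value at any point of $B(0,1/4)$ is at least one third of its mean on $|z|=1/2$. That mean is therefore at most $C\mu^3$. By \eqref{eq:lambda}, the oscillation of $v_i-u_i$ on $B(0,4)$ is also at most $C\mu^3$. Summing over $i$, we find a point $z_1$ with $|z_1|=1/2$ and
\begin{equation}\label{eq:deficit}
\sum_{i=1}^r\Big(\sup_{B(0,4)}u_i-u_i(z_1)\Big)\le C\mu^4 .
\end{equation}
In particular, $\sigma_i(z_1)\ne0$ for every $i$.

\emph{Step 4: choice of a basis.} The Wronskian of $V_{j-1}$ is nonzero at $z_1$. Each class in $\Gamma_j$ therefore has a unique representative in $V_j$ that vanishes to order at least $n_{j-1}$ at $z_1$. Orthonormalize the flag given by the orders of vanishing of these representatives. This produces a basis $y_1,\dots,y_r$ of $V$, adapted to the filtration, which induces an orthonormal basis of every $\Gamma_j$ at $z_1$ and in which $y_i$ vanishes to order at least $i-1$ there.

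A Wronskian of $i$ of these functions vanishes at $z_1$ if it involves some $y_l$ with $l>i$. So $\sigma_i(z_1)$ has only one nonzero coordinate, and $|W_i(z_1)|=e^{u_i(z_1)}$.

By Lemma \ref{lem:hodge} and \eqref{eq:lambda}, norms of flat sections of $\mathbb E_i^*$ vary by a factor of at most $e^{C\mu^2}$ on $B(0,4)$. By duality the same holds for $\mathbb E_i$. The flat section defined by $y_1,\dots,y_i$ has norm $1$ at $z_1$, so $\log|W_i|\le u_i+C\mu^2$ on $B(0,4)$. By \eqref{eq:deficit}, Lemma \ref{lem:wronskian} applies with $T\le C\mu^4$. It shows that $V$ is $C\mu^4$-doubling.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, general case]
Approximate the $f_j$ by regular polynomials. This gives functions $G^{(n)}$, sets $\Sigma^{(n)}$ and systems $V^{(n)}$, with $G^{(n)}\to G$ locally uniformly in the upper half-plane. After passing to a subsequence, the ranks and the cardinalities are constant, and the points of $\Sigma^{(n)}$ converge on the Riemann sphere. Let $\Sigma$ be the set of finite limits.

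Fix a disc $B=B(a,\rho)$ in the upper half-plane with $\dist(a,\Sigma)>20\rho$, and choose an $L^2(B)$-orthonormal basis of each $V^{(n)}$. These bases are uniformly bounded on $B(a,\rho/2)$. By Lemma \ref{lem:chain}, on any relatively compact simply connected domain in the universal cover of $\C\setminus\Sigma$, their continuations are defined and uniformly bounded for large $n$. By Montel's theorem, a subsequence converges locally uniformly on the cover.

The limits are still orthonormal on $B$, so their span $V$ has the same dimension. The entries of the monodromy matrices and the coordinates of $G^{(n)}$ are inner products on $B$, so they converge too. Thus $V$ is a system and contains $G$. The doubling inequality passes to the limit.
\end{proof}

\section{Computing the maximum from the moments}\label{sec:algorithm}

We first bound the size of a differential equation for the generating function. The argument is the classical one of Riemann and Fuchs; compare \cite[\S4]{BB}.

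\begin{lemma}\label{lem:fuchs}
Let $V$ be a system of rank $r\ge1$ whose sections are $O(|z-c|^{-b})$ in sectors at $c\in\Sigma$ and $O(|z|^{b'})$ in sectors at infinity, where $b,b'\ge0$. Put $E=rb'+|\Sigma|(r(b+r)+1)$. Then $V$ is annihilated by an operator of order $r$ whose coefficients are polynomials of degree at most $E$. No nonzero section of $V$ is $o(|z|^{-E})$ in a sector at infinity.
\end{lemma}

\begin{proof}
For a basis $y_1,\dots,y_r$, consider the operator $y\mapsto W(y_1,\dots,y_r,y)$. Its coefficients are $O(|z-c|^{-r(b+r)})$ at $c$ and $O(|z|^{rb'})$ at infinity. Continuation along a loop multiplies all of them by the determinant of the monodromy. Multiply the operator by $\prod_c(z-c)^{\beta_c}$, choosing the exponents to cancel these determinants and to satisfy $0\le\operatorname{Re}\beta_c-r(b+r)<1$. The coefficients become entire and $O(|z|^E)$, hence polynomials. The leading one is nonzero. If $y_1$ were $o(|z|^{-E})$ in a sector, this polynomial would tend to zero in a smaller sector, which is impossible.
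\end{proof}

Now let $G=\sum m_kz^{-k-1}$, and let $V_G$ be the subsystem spanned by its continuations. Its rank is at most $r_0=C\mu$. By Lemma \ref{lem:chain}, we may apply Lemma \ref{lem:fuchs} to $V_G$ with $b=b'=CN$. This gives $E\le E_0$, for an integer $E_0\le C\mu^6$ depending only on $\mu$.

Let $\cL=\sum_{l\le r_0}p_l(z)\partial^l$ be any operator with $\deg p_l\le E_0$. If the system $\cL V_G$ is nonzero, Lemma \ref{lem:fuchs} applies to it with $b=CN+r_0$ and $b'=CN+E_0$. So there is an integer $K_0\le C\mu^7$, depending only on $\mu$, such that
\begin{equation}\label{eq:zero}
\cL G=O(z^{-K_0-1})\ \text{ at infinity}\quad\Longrightarrow\quad\cL G=0 .
\end{equation}

\begin{algorithm}
\caption{Enclosing $\fmax$ using moments only}\label{alg}
Input: $d,D,s$, a rational $\epsilon\in(0,1)$, and $m_k$ for $k\le K_0+E_0$.

Output: an interval of length at most $\epsilon$ containing $\fmax$.
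\begin{enumerate}
\item Put $\Lambda=2(2D)^d(1+m_2)$. Replace $m_k$ by $m_k/\Lambda^k$ and $\epsilon$ by $\epsilon/(8\Lambda)$. Define $\kappa$ and $\eta$ as in Lemma \ref{lem:test}.
\item Find the least $r$ for which there is a nonzero $\cL=\sum_{l\le r}p_l\partial^l$ with $p_l\in\mathbb Z[z]$, $\deg p_l\le E_0$ and $\cL G=O(z^{-K_0-1})$. Compute such an $\cL$.
\item Put $[L,U]=[-1,1]$. While $U-L>8\epsilon$:
\begin{enumerate}
\item Choose a multiple $a$ of $\epsilon/E_0$ within $\epsilon$ of $(L+U)/2$, at distance at least $\epsilon/(4E_0)$ from the real part of each root of $p_r$.
\item Using $\cL$, approximate $\operatorname{Im}F(a+\ii\eta)$ within $\kappa/4$.
\item If the result is at least $\kappa$, put $L=a-\epsilon$. Otherwise put $U=a+\epsilon$.
\end{enumerate}
\item Return $[\Lambda L,\Lambda U]$.
\end{enumerate}
\end{algorithm}

By Lemma \ref{lem:test}, Step 1 reduces to the case $|f|\le1$, which we assume from now on. Step 2 solves at most $r_0$ rational linear systems of polynomial size, and these involve only the given moments. By \eqref{eq:zero}, each solution annihilates $G$, and hence $V_G$. Its order is therefore at least the rank of $V_G$. Lemma \ref{lem:fuchs} supplies a complex solution of exactly that order, so there is an integer one as well. Consequently $r$ is the rank of $V_G$, and \emph{every} local solution of $\cL$ is a section of $V_G$ off $\Sigma$. This is what controls rounding errors in Step 3(b).

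\begin{proposition}\label{prop:evaluate}
Step 3(b) can be performed in polynomial time.
\end{proposition}

\begin{proof}
We write $\Pi$ for quantities bounded by a polynomial in the input size.

\emph{Initial values.} Write $\cL z^{-k-1}=\sum_hq_h(k)z^{h-k-1}$ with $q_h\in\mathbb Z[k]$, and let $h_0$ be the largest index with $q_{h_0}\not\equiv0$. The equation $\cL G=0$ reads
\[
q_{h_0}(k)\,m_k=-\sum_{j=1}^kq_{h_0-j}(k-j)\,m_{k-j}.
\]
Suppose $q_{h_0}$ has a nonnegative integer root, and let $k$ be the largest one. The same recurrence produces a formal solution $z^{-k-1}(1+O(z^{-1}))$. All solutions have moderate growth, so infinity is a regular singular point and this series converges. Lemma \ref{lem:fuchs} then gives $k<E_0$.

The recurrence thus determines all moments beyond the given ones. Any $\Pi$ initial moments can be computed in polynomial time by solving a triangular linear system. At $z_0=a+2\ii$, the series $F(z)=\log z-\sum_{k\ge1}m_kz^{-k}/k$ then gives the vector $(F,F',\dots,F^{(r)})(z_0)$ to any polynomial number of bits in polynomial time.

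\emph{The path.} Let $\varrho(z)$ be the minimum of $1$ and the distance from $z$ to the roots of $p_r$. These roots can be approximated in polynomial time. Descend from $z_0$ to $a+\ii\eta$ by steps $z_{j+1}=z_j-\ii t_j$, where $t_j$ is a power of two in $[\varrho(z_j)/20,\varrho(z_j)/5]$, shortening the last step. By the choice of $a$, we have $t_j\ge\epsilon/(80E_0)$. The number of steps is at most
\[
1+C\int|\mathrm dz|/\varrho\le CE_0\log(2E_0/\epsilon).
\]

\emph{One step.} Let $Y$ solve $\cL Y'=0$, with $(Y,\dots,Y^{(r)})(z_j)$ a standard basis vector. It is holomorphic near $B(z_j,4t_j)$. On this disc $|p_r|\ge t_j^{E_0}$, so $|p_l/p_r|\le2^\Pi$. Gronwall's inequality bounds $|Y'|$ by a constant on a concentric disc of radius $2^{-\Pi}$.

Now apply part 3 of Lemma \ref{lem:chain} to $Y'$, doubling the radius $\Pi$ times. This gives $\|Y\|_{z_j,2t_j}\le2^\Pi$. The algorithm does not need to know $\Sigma$ for this estimate. By Cauchy's estimates, the transition matrix from $z_j$ to $z_{j+1}$ has norm at most $2^\Pi$, and truncating the Taylor series after $n$ terms approximates it within $2^{\Pi}n^r2^{-n}$. Those $n$ terms solve a triangular linear system over $\mathbb Q(\ii)$ of size polynomial in $n$ and the input.

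Finally, $\cL F'=0$. Multiplying $\Pi$ matrices of norm at most $2^\Pi$ amplifies errors by at most $2^\Pi$, with a larger polynomial. Polynomial working precision therefore suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
Step 3(a) has at least $2E_0$ candidates. Approximate the real parts of the roots within $\epsilon/(8E_0)$, and discard candidates at distance less than $\epsilon/(2E_0)$ from an approximation. Each root removes at most one candidate, and any remaining candidate is admissible.

By Lemma \ref{lem:test}, Step 3(c) preserves $L\le\fmax\le U$. It replaces a length $\ell>8\epsilon$ by at most $\ell/2+2\epsilon\le3\ell/4$. There are thus $O(\log(1/\epsilon))$ rounds, each taking polynomial time by Proposition \ref{prop:evaluate}.

For exact recovery, we show that $p_r(\fmax)=0$. Otherwise the differential equation would extend $G$ holomorphically to a disc about $\fmax$. The Stieltjes inversion formula would then show that $\nu$ vanishes near $\fmax$, which is false. Distinct roots of $p_r$ are at least $2^{-\Pi}$ apart, and $p_r$ does not depend on $\epsilon$. Running Step 3 until $U-L$ is below this separation isolates $\fmax$ in polynomial time.
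\end{proof}

\subsection{An example}

Take $f(x)=2-10x^2$ on $P=[-\frac14,\frac14]$, an example from \cite{DDK}. Integration by parts gives $(z-\frac{11}8)\big(2(z-2)G'+G\big)=-1$, and hence
\[
2(z-2)(8z-11)\,G''+(40z-65)\,G'+8G=0 .
\]
The roots of the leading coefficient are the maximum $2$ and the minimum $11/8$.

Now take the same $f$ on $[\frac18,\frac14]$. The density of $\nu$ is proportional to $(2-t)^{-1/2}$ on its support, so $(2-z)^{-1/2}$ is a section of $V_G$. Every operator annihilating $G$ is still singular at $2$, although $\fmax=59/32$. So Step 3 cannot be replaced by taking the largest real root of $p_r$.

\section{Lower bounds on the number of moments}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
Take the regular $(k+1)$-gon inscribed in the unit circle of the $(x_1,x_2)$-plane, with a vertex at $e_1$. Let $P$ be the convex hull of this polygon and $e_3,\dots,e_d$. It has a triangulation into $k-1$ simplices.

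For $f_\alpha=x_1\cos\alpha+x_2\sin\alpha$, the moment $m_j(f_\alpha,P)$ is a trigonometric polynomial in $\alpha$ of degree at most $j$ with period $2\pi/(k+1)$. It is therefore constant for $j\le k$. The maxima for $\alpha=0$ and $\alpha=\pi/(k+1)$ are $1$ and $\cos(\pi/(k+1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
Suppose that $m_1,\dots,m_k$ determine the maximum on $P$ for polynomials of degree at most $D$. Let
\[
X=\{(f,x)\in\R[x_1,\dots,x_d]_{\le D}\times\R^d:\ \nabla f(x)=0\}.
\]
Taylor expansion at $x$ identifies $X$ with a real affine space. The moments and the critical value $v=f(x)$ are polynomial functions on it. Let $\ell\le k$ be the maximal rank of $\mathrm dm_1,\dots,\mathrm dm_k$ on $X$. It is attained on a dense open set $X'$.

Consider the nonempty open set on which $x$ is interior to $P$ and the Hessian of $f$ is negative definite throughout $P$. There $v=\fmax$, so $v$ is a function of the moments. By the constant rank theorem, the differentials $\mathrm dm_1,\dots,\mathrm dm_k,\mathrm dv$ have rank $\ell$ on the intersection of this set with $X'$. Their minors are polynomials, so their rank is at most $\ell$ everywhere. Thus $\mathrm dv$ lies in the span of the $\mathrm dm_j$ throughout $X'$.

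Choose a univariate polynomial $q$ of degree $D$ whose derivative has $D-1$ simple real roots, and put $f_0=\sum_jq(x_j)$. Its critical points are nondegenerate and form a grid with $D-1$ points in each direction. No nonzero polynomial of degree at most $D-2$ vanishes on this grid. The evaluation functionals at the grid points therefore span a space of dimension at least $\binom{D+d-2}{d}$.

For $f$ near $f_0$, the critical points persist as points $x_\beta(f)$, and this dimension bound persists too. Each map $f\mapsto(f,x_\beta(f))$ is a local diffeomorphism into $X$, so we can choose $f$ with all of these pairs in $X'$. The differential of $f\mapsto f(x_\beta(f))$ is evaluation at $x_\beta(f)$. All these evaluations then lie in the span of $\mathrm dm_1,\dots,\mathrm dm_k$ at $f$. Hence $k\ge\binom{D+d-2}{d}$.
\end{proof}

We have not optimized the exponents in Theorem \ref{thm:main}, and we make no claim that Algorithm \ref{alg} is practical as stated. The lower bounds leave open whether $O(sD^d)$ moments always determine the maximum.

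\end{document}
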